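\documentclass[11pt]{article}
\usepackage[hmargin=0.9in,vmargin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\dx}{\Delta x}
\newcommand{\dt}{\Delta t}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\sE}{\mathsf E}
\newcommand{\sP}{\mathsf P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}

\title{Fractional Orders of Accuracy for Decay Rates of Linear Hyperbolic Equations with Random Boundary Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how accurately a scheme reproduces the decay rate of a boundary-stabilized hyperbolic equation when the feedback gain fluctuates randomly in time. We consider linear advection with a positive stationary gain, whose logarithm is bounded in $C^2$ and whose range of dependence is shorter than the travel time. We use the upwind scheme and the Lyapunov function from [{\sc S. Chu, M. Herty, and A. Kurganov}, arXiv:2505.08511]. For a fixed CFL number $D<1$ and every real $q>0$, we prove that the error in the $q$-th moment decay rate is $(q-1)q^{-1/2}\sigma_q\sqrt{(1-D)\dx}+o(\sqrt{\dx})$ with an explicit $\sigma_q>0$. The scheme thus overestimates the mean-square rate at order $1/2$. In contrast, it underestimates the almost sure rate at order $1/3$. Both results extend to the linearized Saint-Venant system with one random gain. We also find the leading error in the mean-square rate of the semi-discrete discontinuous Galerkin method of any degree $d$. Its order drops from $2d+1$ for a constant gain to $(2d+1)/(d+2)$, which is less than two however smooth the gain is.
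\end{abstract}

\section{Introduction}
Boundary feedback is a standard way to stabilize one-dimensional hyperbolic systems, and weighted $L^2$-norms are the standard Lyapunov functions for it; see, e.g., \cite{BC}. Discrete versions of these functions were used in \cite{BH} to obtain explicit decay rates for the upwind scheme. The influence of numerical viscosity was examined in \cite{BW}, where it changes the guaranteed rate by $O(\dx)$. Uncertain coefficients were treated by a stochastic Galerkin method in \cite{BGHI}, and systems whose parameters jump randomly in time have been stabilized at the continuous level; see, e.g., \cite{ZCYL}.

Recently, Chu, Herty, and Kurganov \cite{CHK} carried the analysis of \cite{BH} over to random systems by averaging the discrete Lyapunov function over the random variable. Uncertain boundary controls are part of their motivation, but the gains in their theorems are deterministic constants. As they note, the resulting rates do not depend on the probability density. In their advection tests, the computed rate converges with first order.

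This paper asks whether that accuracy survives when the gain itself fluctuates in time. We show that it does not, even for infinitely smooth fluctuations. For linear advection with a positive stationary gain that decorrelates within one travel time (assumption (A) in \S\ref{sec2}), we prove the following.
\begin{itemize}
\item If the CFL number is less than one, the upwind scheme overestimates the decay rate of the $q$-th moment for $q>1$ and underestimates it for $0<q<1$. The error is of order $\dx^{1/2}$, and we compute its constant for every $q$ (Theorem \ref{main}).
\item The same scheme underestimates the almost sure decay rate by an amount of exact order $\dx^{1/3}$ (Theorem \ref{as}).
\item The semi-discrete discontinuous Galerkin (DG) method of degree $d$ overestimates the mean-square rate by an explicit multiple of $\dx^{(2d+1)/(d+2)}$, to leading order (Theorem \ref{dg}). No degree attains second order.
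\end{itemize}
The mechanism is that neighboring characteristics collect slightly different gains on each round trip, and these differences accumulate. Numerical viscosity averages over such characteristics, which lowers convex moments and raises concave ones.

Several of our tools have been used elsewhere. The upwind scheme was viewed as a random walk in \cite{DL} to prove finite-time error bounds of order $1/2$; there, the loss of order is due to the mesh or to rough data. In our problem the walk becomes a directed polymer, and a formal link of this kind for noisy delay equations appears in \cite{DH}. Cutting a polymer into blocks and comparing each block with a continuum model is a known strategy; see \cite{La,Na}. Our continuum model is a randomly forced polymer of the type solved in the physics literature \cite{DGGB}. The exponent $1/3$ also occurs for Brownian polymers in smooth Gaussian environments \cite{CM,CTV,Ra}, and one half of our proof of Theorem \ref{as} adapts the path selection used there. Those results concern the almost sure exponent under noise that is Gaussian and white in time, and they do not apply to the schemes studied here. We are not aware of earlier versions of Theorems \ref{main} and \ref{dg}, which are our main results.

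The paper proceeds as follows. In \S\ref{sec2}, we state the problem and compute its exact decay rates. In \S\ref{sec3}, we analyze the moments of the upwind solution. \S\ref{sec4} contains the extensions to almost sure decay, to $2\times2$ systems, and to DG methods. Examples are given in \S\ref{sec5} and conclusions in \S\ref{sec6}. Two auxiliary results are proved in Appendices \ref{appa} and \ref{appb}.

\section{An Overview of the Random Feedback Problem}\label{sec2}
In this section, we introduce the model and its decay rates. We consider
\begin{equation}\label{pde}
u_t+\Lambda u_x=0,\quad x\in[0,1],\qquad u(t,0,\xi)=\kappa(t,\xi)\,u(t,1,\xi),
\end{equation}
where $\Lambda>0$ is a constant and $\tau:=1/\Lambda$ is the travel time. We suppress the random variable $\xi$, denote the expectation over it by $\E$, and write $\|X\|_q=(\E|X|^q)^{1/q}$ for $q>0$. Throughout the paper, we make the following assumption on $\phi:=\ln\kappa$.
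\begin{itemize}
\item[(A)] The process $\phi$ is stationary on $\R$, and $\phi(0)$ is not deterministic. Its paths are $C^2$, and $\phi,\phi',\phi''$ are bounded by a deterministic constant. There is $\theta\in(0,\tau)$ such that $(\phi(t))_{t\le0}$ and $(\phi(t))_{t\ge\theta}$ are independent.
\end{itemize}
An example with $C^\infty$ paths is $\phi(t)={\rm const}+\int\varphi(t-s)\,{\rm sgn}(W_s-W_{s-\theta/2})\,ds$, where $W$ is a two-sided Brownian motion and $\varphi\ge0$ is a smooth bump supported in $[0,\theta/2]$.

The speed of the fluctuations is measured by
\begin{equation*}
\sigma_q:=\bigg(\frac{\E\big[\kappa(0)^q\,\phi'(0)^2\big]}{\E\,\kappa(0)^q}\bigg)^{1/2}.
\end{equation*}
It is positive, since otherwise $\phi(0)=\phi(\theta)$ would be independent of itself.

We take the initial data $u(0,x)\equiv1$, fix $\mu\ge0$, and put $V(t)=\int_0^1e^{-\mu x}u^2\,dx$. The moment decay rates and the almost sure decay rate are
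\begin{equation}\label{rates}
\nu_q:=-\lim_{t\to\infty}\frac{2}{qt}\ln\E\,V(t)^{q/2},\quad q>0,\qquad\nu_0:=-\lim_{t\to\infty}\frac1t\ln V(t).
\end{equation}
In particular, $\nu_2$ is the decay rate of the stochastic Lyapunov function $\E V$. By positivity, all initial data lying between two positive constants have these rates, and all bounded data decay at least as fast.

\begin{prop}\label{exact}
The limits \eqref{rates} exist, the second one almost surely, and
$$
\nu_q=-\frac2\tau\ln\|\kappa\|_q,\qquad\nu_0=-\frac2\tau\,\E\phi.
$$
\end{prop}
\begin{proof}
Let $k=\lfloor t/\tau\rfloor$ and $G_k(s)=\sum_{i=0}^{k-1}\phi(s-i\tau)$. Following the characteristics gives $\ln u(t,x)=G_k(t-\tau x)+O(1)$. For each $s$, the terms of $G_k(s)$ are independent and identically distributed, and $|G_k'|\le Ck$. Hence $V(t)^{1/2}$ lies between $ck^{-1/2}e^{G_k(t)}$ and $C\max_se^{G_k(s)}$, where $s$ runs over $k$ equally spaced points of $[(k-1)\tau,(k+1)\tau]$. Taking moments gives $\nu_q$. By Hoeffding's inequality and the Borel--Cantelli lemma, almost surely $G_k/k\to\E\phi$ uniformly on these intervals, which gives $\nu_0$.
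\end{proof}

Here and below, $c$ and $C$ are positive constants. Unless stated otherwise, they do not depend on the mesh size.

\section{The Upwind Scheme and Its Decay Rates}\label{sec3}
In this section, we determine the moment decay rates of the upwind scheme. Let $\dx=1/M$, $x_j=j\dx$, and $t^n=n\dt$, with a fixed CFL number $D=\Lambda\dt/\dx\in(0,1)$. The scheme from \cite{BH,CHK} reads as
\begin{equation}\label{scheme}
u_j^{n+1}=(1-D)u_j^n+Du_{j-1}^n,\quad u_j^0=1,\quad j=1,\ldots,M,\qquad u_0^n=\kappa(t^n)u_M^n.
\end{equation}
We define $\nu_q^{\dx}$ and $\nu_0^{\dx}$ by \eqref{rates} with $V(t^n)$ replaced by $V^n=\dx\sum_{j=1}^Me^{-\mu x_j}(u_j^n)^2$. Then $\E V^n$ is the Lyapunov function of \cite{CHK} with exact integration in $\xi$.

These limits exist on each mesh. Indeed, $m^n=\max_{j\ge1}u_j^n$ is the $\ell^\infty$ operator norm of a product of $n$ bounded matrices, which form a stationary ergodic sequence. By the subadditive ergodic theorem \cite{Ki}, $n^{-1}\ln m^n$ converges almost surely and in mean to a constant. Moreover, $a_n=\E(m^n)^q$ satisfies $a_{n+k+\lceil\theta/\dt\rceil}\le Ca_na_k$ with a mesh-dependent $C$, so that $n^{-1}\ln a_n$ converges by Fekete's lemma.

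We first represent the solution by a random walk. Let $\eta/\dt$ be a sum of $M$ independent geometric variables on $\{1,2,\ldots\}$ with parameter $D$. Let $\eta_1,\eta_2,\ldots$ be independent copies of $\eta$, and let $T_i=\eta_1+\cdots+\eta_i$. These variables are independent of $\kappa$, and we write $\sP$ and $\sE$ for their law and expectation. We set
\begin{equation*}
\eps:=\tau^2(1-D)\dx,\qquad\cK(\lambda):=\ln\sE e^{\lambda\eta}.
\end{equation*}

\begin{prop}\label{walk}
The solution of \eqref{scheme} satisfies
\begin{equation}\label{rep}
u_M^n=\sE\prod_{i\ge1:\,T_i\le t^n}\kappa(t^n-T_i).
\end{equation}
Moreover, $\sE\eta=\tau$, and
\begin{equation}\label{adm}
\cK'(0)=\tau+O(\eps),\qquad\cK''(\lambda)=\eps\big(1+O(\eps+\eps|\lambda|)\big)\quad\text{for }|\lambda|\le c/\eps.
\end{equation}
\end{prop}
\begin{proof}
We read \eqref{scheme} backward in time. At each step, a particle moves from $j$ to $j-1$ with probability $D$ and stays otherwise. When it reaches $j=0$, it collects the current gain and restarts from $j=M$. Each crossing takes a time distributed as $\eta$, which proves \eqref{rep}. The other claims follow from $\cK'(0)=M\dt/D$ and
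$$
\cK''(\lambda)=\frac{M\dt^2(1-D)e^{\lambda\dt}}{(1-(1-D)e^{\lambda\dt})^2}.
$$
\end{proof}

We call a family of laws on $(0,\infty)$, indexed by $\eps\to0$, \emph{admissible} if it satisfies \eqref{adm}. Reweighting the law by $e^{-\gamma\eta}$, with a bounded $\gamma=\gamma(\eps)$, preserves admissibility. The next three propositions hold for any admissible family and small $\eps$.

We fix $q>0$ and introduce the notation
$$
r=\frac{\tau-\theta}5,\quad\ell=\eps^{1/4},\quad p=\min(q,1),\quad a=\sqrt q\,\sigma_q,\quad\chi=\frac{(1-q)a}2,\quad\psi(t)=\phi(-t)-\ln\|\kappa\|_q.
$$
Note that $\|\cdot\|_q^p$ is subadditive, $\psi$ satisfies (A), and $\E e^{q\psi}=1$. We now allow the walk to start from an independent point $T_0$ with law $\pi$, and we put $\bar\tau=\sE\eta$, $S_i=T_i-i\bar\tau$, and $S^*=\max_{i\le n}|S_i-S_0|$. For a set $A$ of paths $(S_0,\ldots,S_n)$, we define
\begin{equation*}
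Z_n^\pi(A)=\sE\big[e^{\psi_1+\cdots+\psi_n};A\big],\qquad\psi_i=\begin{cases}\psi(T_i),&\eta_i\ge\theta+2r,\\C_1,&\text{otherwise},\end{cases}
\end{equation*}
where $C_1$ is a deterministic bound on $|\psi|$. The second case only increases the weight, and it makes successive blocks independent. We omit $\pi$ if $T_0=0$, and we omit $A$ if there is no constraint. By stationarity, translating both $\pi$ and $A$ does not change the law of $Z_n^\pi(A)$.

\begin{prop}\label{glue}
Let $A$ be a condition on $(S_0,\ldots,S_m)$ that has positive probability and forces $S_m$ into an interval $I$ of length at most $2r$. Let $A'$ be a condition on $(S_m,\ldots,S_{m+n})$. Then, with $\pi'$ ranging over the laws on $I$,
\begin{gather*}
\inf_{\pi'}\|Z_n^{\pi'}(A')\|_q\le\frac{\|Z_{m+n}^\pi(A\cap A')\|_q}{\|Z_m^\pi(A)\|_q}\le\sup_{\pi'}\|Z_n^{\pi'}(A')\|_q,\\
\E\ln Z_{m+n}^\pi(A\cap A')\ge\E\ln Z_m^\pi(A)+\inf_{\pi'}\E\ln Z_n^{\pi'}(A').
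\end{gather*}
\end{prop}
\begin{proof}
The Markov property gives $Z_{m+n}^\pi(A\cap A')=Z_m^\pi(A)\widehat Z_n^{\pi'}(A')$. Here, $\pi'$ is the weighted law of $S_m$, and $\widehat Z$ is built from $\psi(m\bar\tau+\cdot)$. Both $Z_m^\pi(A)$ and $\pi'$ depend only on $\psi$ up to the time $t_*=m\bar\tau+\sup I$. For every starting point in $I$, $\widehat Z$ depends only on $\psi$ from the time $m\bar\tau+\inf I+\theta+2r\ge t_*+\theta$ on. Conditioning on $(\psi(t))_{t\le t_*}$ proves both claims.
\end{proof}

A path is called \emph{regular} if $|S_i|\le r$ for all $i$. On regular paths $\psi_i=\psi(T_i)$, and the restrictions of $\psi$ to the windows $[i\bar\tau-r,i\bar\tau+r]$ are independent. Let $\tE$ be the expectation with density $\prod_{i=1}^ne^{q\psi(i\bar\tau)}$. For a set $A$ of regular paths, we have
\begin{equation}\label{tilt}
\E Z_n^\pi(A)^q=\tE\big(\sE[e^H;A]\big)^q,\qquad H=\sum_{i=1}^n\delta_i(S_i),\qquad\delta_i(s)=\psi(i\bar\tau+s)-\psi(i\bar\tau).
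\end{equation}
Under $\tE$, the functions $\delta_i$ on $[-r,r]$ are still independent, $|\delta_i(s)|\le C|s|$, and
\begin{equation}\label{taylor}
\tE\,\delta_i(s)\delta_i(s')=\sigma_q^2ss'+O(|s|^3+|s'|^3),\qquad\tE\,\delta_i(s)=-\frac{a^2}2s^2+O(|s|^3).
\end{equation}
The first formula is a Taylor expansion. The second follows from the first by expanding the identity $\tE e^{q\delta_i(s)}=1$, which holds by stationarity. Consequently, for each $b\ge1$ and each regular path,
\begin{equation}\label{mom}
\tE e^{bH}\le\exp\Big(C_b\sum_{i=1}^nS_i^2\Big).
\end{equation}

Next, we bound the contribution of the paths that move far on the scale $\ell$.
\begin{prop}\label{tail}
There are $t_0,C>0$ such that, with $n_0=\lfloor t_0\ell^{-2}\rfloor$,
$$
\|Z_n^\pi(S^*\ge R\ell)\|_q\le C^Je^{-R/2}
$$
for all integers $J\ge1$ and $n\le Jn_0$, all $R\ge0$, and all laws $\pi$ on $[-\ell,\ell]$.
\end{prop}
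\begin{proof}
First, let $n\le n_0$. For $j\ge0$, put $A_j=\{j\ell\le S^*<(j+1)\ell\}$ and $m=\min(j+2,1/\ell)$. We claim that
$$
\|Z_n^\pi(A_j)\|_q\le e^{Ct_0m^2}\sP(A_j),
$$
with $C$ independent of $t_0$. If $(j+2)\ell\le r$, the paths in $A_j$ are regular, and the claim follows from \eqref{tilt}, \eqref{mom}, and Minkowski's inequality in $L^b$ with $b=\max(q,1)$. Otherwise $m\ge c/\ell$, and the trivial bound $e^{C_1n}$ on the weight suffices.

Doob's inequality and \eqref{adm} with $\lambda=\pm m/\ell$ give $\sP(A_j)\le2e^{-jm+Ct_0m^2}$. Since $2\le m\le j+2$, a sufficiently small $t_0$ yields
\begin{equation}\label{short}
\|Z_n^\pi(A_j)\|_q\le2e^{-jm+m^2/2}\le2e^{m(1-j/2)}\le Ce^{-j}.
\end{equation}

For general $n$, we cut the path into at most $J$ pieces of at most $n_0$ steps. For the $k$-th piece, we record its index $j_k$ and the cell of the grid $\ell\mathbb Z$ that contains its endpoint. Given $j_k$ and the previous cell, there are at most $C(j_k+1)$ possible cells. Moreover, $S^*\ge R\ell$ implies $\sum_k(j_k+1)\ge R$. Proposition \ref{glue}, \eqref{short}, and subadditivity now give
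$$
\|Z_n^\pi(S^*\ge R\ell)\|_q^p\le e^{-pR/2}\Big(\sum_{j\ge0}C(j+1)e^{-pj+p(j+1)/2}\Big)^J,
$$
and the series converges.
\end{proof}

The remaining paths have a Gaussian limit whose moments can be computed. This leads to the following proposition, which is proved in Appendix \ref{appa}.
\begin{prop}\label{block}
For an integer $J$, put
$$
L=Jt_0,\quad n=Jn_0,\quad I=[-L^{-3}\ell,L^{-3}\ell],\quad A=\{S^*\le L^2\ell\},\quad A^\circ=A\cap\{S_n\in I\}.
$$
There is $C$ such that for all large $J$, all $\eps\le\eps_0(J)$, and all laws $\pi$ on $I$,
$$
L^{-C}e^{\chi L}\le\E Z_n^\pi(A^\circ)^q\le\E Z_n^\pi(A)^q\le Ce^{\chi L}.
$$
\end{prop}

\begin{thm}\label{main}
Assume (A), and fix $D\in(0,1)$ and $q>0$. Then, as $\dx\to0$, the scheme \eqref{scheme} satisfies
\begin{equation}\label{formula}
\nu_q^{\dx}=\nu_q+\frac{q-1}{\sqrt q}\,\sigma_q\sqrt{(1-D)\dx}+o\big(\sqrt{\dx}\big).
\end{equation}
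\end{thm}
\begin{proof}
Fix $\beta>0$. We first show that for any admissible family and small $\eps$,
\begin{align}
\E Z_k^q&\le C_\beta\,e^{(\chi+\beta)k\sqrt\eps}&&\text{for all }k,\label{up}\\
\E Z_k(\text{regular})^q&\ge e^{(\chi-\beta)k\sqrt\eps}&&\text{for infinitely many }k.\label{low}
\end{align}
We use the notation of Proposition \ref{block} and tile $\R$ by translates $I'$ of $I$. The paths in $A$ end in at most $CL^5$ tiles. By Proposition \ref{tail}, the other paths that end in a tile at distance $R\ell$ from $I$ contribute at most $C^Je^{-\max(R,L^2)/2}$ in $\|\cdot\|_q$. Hence, for large $J$,
$$
\sum_{I'}\sup_\pi\|Z_n^\pi(S_n\in I')\|_q^p\le CL^5e^{p\chi L/q}+C^JL^5e^{-pL^2/2}\le L^6e^{p\chi L/q}.
$$
We cut a path of length $k$ into blocks of $n$ steps and sum over the tiles at their ends. Using Proposition \ref{glue}, and Proposition \ref{tail} with $R=0$ for the last incomplete block, we obtain
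$$
\|Z_k\|_q^p\le C^J\big(L^6e^{p\chi L/q}\big)^{\lfloor k/n\rfloor}.
$$
If $n$ divides $k$, we may instead impose $A^\circ$ on each block. The resulting paths are regular, so that $\E Z_k(\text{regular})^q\ge(L^{-C}e^{\chi L})^{k/n}$. Since $n\sqrt\eps\to L$ as $\eps\to0$, both \eqref{up} and \eqref{low} follow by taking first $J$ large and then $\eps$ small.

Next, we pass from a fixed number of round trips to a fixed time. Define $\gamma$ by
$$
\gamma\tau=\ln\|\kappa\|_q+(\chi+2\beta)\sqrt\eps/q.
$$
By \eqref{adm}, $\sP(\eta>s)\le Ce^{\gamma s}$ for $s\ge0$. Splitting \eqref{rep} according to the events $T_k\le t^n<T_{k+1}$ therefore gives
$$
u_M^n\le Ce^{\gamma t^n}\sum_{k\ge0}\sE\Big[e^{-\gamma T_k}\prod_{i=1}^k\kappa(t^n-T_i)\Big].
$$
We apply \eqref{up} to the law of $\eta$ reweighted by $e^{-\gamma\eta}$. Since $\cK(-\gamma)=-\gamma\tau+O(\eps)$, the $k$-th term of the series is at most $C_\beta\exp\big(-k(\beta\sqrt\eps/q-C\eps)\big)$ in $\|\cdot\|_q$. Thus, on each sufficiently fine mesh, $e^{-\gamma t^n}\|u_M^n\|_q$ is bounded in $n$. The same holds for every $u_j^n$, because $u_M^{n+M-j}\ge D^{M-j}u_j^n$. Hence,
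$$
\nu_q^{\dx}\ge-2\gamma=\nu_q-\frac{2(\chi+2\beta)}{q\tau}\sqrt\eps.
$$

For the opposite bound, let $t^n$ be the first time level after $k\tau+r$. On regular paths of length $k$ we have $0\le t^n-T_k\le\tau/2$, and $\sP(\eta_{k+1}>\tau/2)\ge1/2$. By \eqref{rep},
\begin{equation}\label{below}
u_M^n\ge\tfrac12\|\kappa\|_q^k\,Z_k(\text{regular}),
\end{equation}
where $Z_k$ is built from the shifted gain $\kappa(t^n+\cdot)$. Now \eqref{low} gives
$$
\nu_q^{\dx}\le\nu_q-\frac{2(\chi-\beta)}{q\tau}\sqrt\eps.
$$
Since $\beta$ is arbitrary and $-2\chi/q=(q-1)\sigma_q/\sqrt q$, this proves \eqref{formula}.
\end{proof}

\begin{rmk}
The exact rate $\nu_q$ depends only on the law of $\kappa(0)$, whereas the error also depends on how fast $\kappa$ varies. Replacing $\kappa(t)$ with $\kappa(2t)$ leaves $\nu_q$ unchanged and doubles the leading error.
\end{rmk}

\section{Extensions of Theorem \ref{main}}\label{sec4}
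In this section, we turn to individual realizations, to systems, and to high-order methods.

\subsection{Extension of Theorem \ref{main} to Almost Sure Decay}
The coefficient in \eqref{formula} tends to $-\infty$ as $q\to0$. At $q=0$, the order itself changes.
\begin{thm}\label{as}
Assume (A) and fix $D\in(0,1)$. Then there are $c,C>0$ such that, for small $\dx$,
$$
c\,\dx^{1/3}\le\nu_0-\nu_0^{\dx}\le C\dx^{1/3}.
$$
\end{thm}
\begin{proof}
For the upper bound, we use a Lyapunov function with a random weight. Let $h=\tau\dx$, $s_j=jh$, and $\alpha=h^{2/3}$. For $s\in[0,\tau]$, define
$$
v(t,s)=\sum_{i\ge0}e^{-\alpha(s+i\tau)}\big(\phi(t-s-i\tau)-\E\phi\big),\qquad w(t,s)=\frac{t-s}\tau\,\E\phi+v(t,s).
$$
Then $w(t,0)=w(t,\tau)+\phi(t)$, so that $e^w$ satisfies the boundary condition. Furthermore, $v(t+\dt,s)=e^{-\alpha\dt}v(t,s-\dt)$, and hence
$$
w(t,s_j-\dt)\le w(t+\dt,s_j)+\alpha\dt\,\|v(t,\cdot)\|_\infty.
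$$
The scheme \eqref{scheme} is linear interpolation between $s_{j-1}$ and $s_j$ at the point $s_j-\dt$. Applied to $e^w$, its error is at most $\frac12h\dt\max|(e^w)_{ss}|$, where the maximum is over the cell. Since $w$ varies by at most $Ch/\alpha\le C$ over a cell, we obtain
$$
(1-D)e^{w(t^n,s_j)}+De^{w(t^n,s_{j-1})}\le e^{w(t^{n+1},s_j)+\dt F(t^n)},\qquad F=\alpha\|v\|_\infty+Ch\big(1+\|v_s\|_\infty^2+\|v_{ss}\|_\infty\big).
$$
Therefore, $\max_ju_j^ne^{-w(t^n,s_j)}$ grows by a factor of at most $e^{\dt F(t^n)}$ in one step.

For fixed $(t,s)$, the terms of each of the series for $v$, $v_s$, and $v_{ss}$ are independent, centered, and bounded by $Ce^{-\alpha i\tau}$. Thus $\E\|v\|^2_{H^2(0,\tau)}\le C/\alpha$ and $\|v_{ss}\|_\infty\le C/\alpha$. By the Sobolev embedding, $\E F\le C(\sqrt\alpha+h/\alpha)\le Ch^{1/3}$. It follows that
$$
\E\ln\max_ju_j^n\le t^n\big(\E\phi/\tau+Ch^{1/3}\big)+C/\alpha,
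$$
which proves the upper bound.

For the lower bound, we let the walk choose the better of two routes. We use the notation of \S\ref{sec3} with $q=1$. Since $\sigma_1>0$, there is $s_*\in(0,r/2]$ with $c_*:=\|\psi(s_*)-\psi(0)\|_2>0$. We fix $\rho\in(0,r/2]$ such that $4\rho|\psi'|\le c_*$ always, and we take $n=3\lceil L\eps^{-2/3}\rceil$ with $L$ to be chosen. For $|x|\le\rho$ and $b\in\{0,1\}$, let $f_i$ interpolate linearly between $f_0=x$, $f_{n/3}=f_{2n/3}=bs_*$, and $f_n=0$. Let
$$
A_{x,b}=\{S_0=x,\ |S_i-f_i|\le\rho\text{ for all }i\le n\}\subset A':=\{\text{regular},\ |S_n|\le\rho\}.
$$

We reweight $\eta_i$ by $e^{\lambda_i\eta_i}$, where $\cK'(\lambda_i)=\tau+f_i-f_{i-1}$. By \eqref{adm}, $|\lambda_i|\le C/(n\eps)$, and the new law $\sP'$ has relative entropy ${\rm Ent}\le C/(n\eps)$. Under $\sP'$, the sequence $S_i-f_i$ is a martingale with variance at most $Cn\eps\to0$. Hence $\sP'(A_{x,b})\ge1/2$, and the entropy inequality gives, for the walk started at $x$,
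$$
\ln\sP(A_{x,b})\ge-\frac{{\rm Ent}+\ln2}{\sP'(A_{x,b})}\ge-\frac C{n\eps}.
$$
For any law $\pi$ on $[-\rho,\rho]$, Jensen's inequality now yields
$$
\ln Z_n^\pi(A')\ge\max_{b=0,1}\sum_{i=1}^nY_{i,b}-\frac C{n\eps},\qquad Y_{i,b}=\int\sE\big[\psi(T_i)\,\big|\,A_{x,b}\big]\,\pi(dx).
$$
Each $Y_{i,b}$ has mean $\E\psi$. The differences $Y_{i,1}-Y_{i,0}$ are independent and bounded, and their $L^2$-norms are at least $c_*/2$ for $n/3\le i\le2n/3$. Their sum $\Sigma$ thus satisfies $\E\Sigma^2\ge cn$ and $\E\Sigma^4\le Cn^2$, so that $\E|\Sigma|\ge c\sqrt n$. Consequently,
$$
\frac1n\E\ln Z_n^\pi(A')\ge\E\psi+\frac c{\sqrt n}-\frac C{n^2\eps},
$$
with $c$ and $C$ independent of $L$. For a large fixed $L$, the right-hand side is at least $\E\psi+c'\eps^{1/3}$ with $c'>0$. Imposing $A'$ on successive blocks and using Proposition \ref{glue} and \eqref{below}, we obtain the lower bound.
\end{proof}

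\begin{rmk}\label{scale}
Theorems \ref{main} and \ref{as} remain true if $\kappa$ is multiplied by a mesh-dependent constant from a compact subset of $(0,\infty)$. Indeed, $\psi$ and $v$ do not change, while $\gamma$ and $\E\phi$ stay bounded.
\end{rmk}
\begin{rmk}
If $\E V^n$ is replaced by an average over finitely many sampled gains, then each term, and hence the average, almost surely decays at the rate $\nu_0^{\dx}$. Theorem \ref{as} thus describes the long-time limit of such a computation.
\end{rmk}

\subsection{Extension of Theorem \ref{main} to $2\times2$ Systems}
A linear diagonal system with diagonal feedback decouples, and its rates are the minima of the rates of its components. We therefore consider the cross feedback from \cite[\S4.3]{CHK} with one random gain:
\begin{equation}\label{sys}
u^{(i)}_t+\Lambda_iu^{(i)}_x=0,\quad i=1,2,\qquad u^{(1)}(t,0)=\kappa(t)u^{(2)}(t,0),\quad u^{(2)}(t,1)=\kappa_1u^{(1)}(t,1).
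\end{equation}
Here, $\Lambda_2<0<\Lambda_1$ and $\kappa_1>0$ are constants, the initial data are positive constants, and $V$ is summed over both components. Each component is discretized by the upwind scheme with $D_i=|\Lambda_i|\dt/\dx$, and
$$
u_0^{(1),n}=\kappa(t^n)u_1^{(2),n},\qquad u_{M+1}^{(2),n}=\kappa_1u_M^{(1),n}.
$$

We set $u_j=u_j^{(1)}$ and $u_{M+j}=u_{M+1-j}^{(2)}/\kappa_1$. This gives \eqref{scheme} on $2M$ cells with the gain $\kappa_1\kappa$, where $D=D_1$ on the first $M$ cells and $D=D_2$ on the others. The crossing time $\eta$ is now a sum of two independent crossing times. Hence Proposition \ref{walk} holds with
\begin{equation}\label{syseps}
\tau=\tau_1+\tau_2,\qquad\eps=\big(\tau_1^2(1-D_1)+\tau_2^2(1-D_2)\big)\dx,\qquad\tau_i=1/|\Lambda_i|.
\end{equation}
The same unfolding, with the travel time as the space variable, turns \eqref{sys} into \eqref{pde}.

Besides Proposition \ref{walk}, the proofs above use only two properties of the scheme. The first is that each $u_j^n$ is bounded by a mesh-dependent multiple of a later outflow value. The second is that a time step is linear interpolation at $s_j-\dt$ on a grid of spacing $O(\dx)$. Both hold here, with $s_j-s_{j-1}=\tau_i\dx$. We have thus proved the following theorem.

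\begin{thm}\label{systhm}
Let $D_1,D_2\in(0,1]$ be fixed and not both equal to one, and assume (A) with $\tau$ given by \eqref{syseps}. Then, for each $q>0$ and small $\dx$, the upwind scheme for \eqref{sys} satisfies
$$
\nu_q^{\dx}=\nu_q+\frac{q-1}{\sqrt q}\,\frac{\sigma_q\sqrt\eps}\tau+o\big(\sqrt{\dx}\big),\qquad c\,\dx^{1/3}\le\nu_0-\nu_0^{\dx}\le C\dx^{1/3}.
$$
\end{thm}
If $\Lambda_1\ne|\Lambda_2|$, no choice of the CFL number removes these errors.

\subsection{Extension of Theorem \ref{main} to High-Order Methods}
We now discretize \eqref{pde} by the semi-discrete upwind DG method. Its solution $U(t,\cdot)$ is a polynomial of degree at most $d\ge0$ on each cell, and
\begin{equation}\label{dgs}
\int_{x_{j-1}}^{x_j}(U_t\varphi-\Lambda U\varphi_x)\,dx+\Lambda U(t,x_j^-)\varphi(x_j)-\Lambda U(t,x_{j-1}^-)\varphi(x_{j-1})=0
\end{equation}
for all polynomials $\varphi$ of degree at most $d$. The inflow value is $U(t,0^-):=\kappa(t)U(t,1^-)$. Since the method need not preserve positivity, we measure the decay by its solution operator $\Phi(t)$:
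$$
\nu_2^{\rm DG}:=-\lim_{t\to\infty}\frac1t\ln\E\|\Phi(t)\|^2.
$$
The limit exists by the submultiplicativity argument of \S\ref{sec3}. We denote by $e_d>0$ the lowest eigenvalue of $-\partial_v^2+v^{2d+2}$ on $L^2(\R)$, and we put
$$
c_d=\frac{d!\,(d+1)!}{(2d+1)!\,(2d+2)!}.
$$

\begin{thm}\label{dg}
Assume (A) and fix $d\ge0$. Then, as $\dx\to0$,
\begin{equation}\label{dgformula}
\nu_2^{\rm DG}=\nu_2+\frac{e_d+o(1)}\tau\bigg[2c_d\Big(\frac{\sigma_2^2\tau^2}2\Big)^{d+1}\dx^{2d+1}\bigg]^{\frac1{d+2}}.
\end{equation}
\end{thm}
\begin{proof}
In this proof, $h=\tau\dx$, $\ell=h^{(2d+1)/(2d+4)}$, and $P(v)=2c_d\tau v^{2d+2}$. Let $\Psi$ be the ground state of
\begin{equation}\label{ground}
-\tfrac12\sigma_2^2\Psi''+P\Psi=E\Psi.
\end{equation}
It is a positive even Schwartz function, and rescaling $v$ gives $E=e_d(\sigma_2^2/2)^{\frac{d+1}{d+2}}(2c_d\tau)^{\frac1{d+2}}$. We have to show that $\nu_2^{\rm DG}=\nu_2+(E+o(1))\ell^2/\tau$. For $\beta>0$, we define $\gamma=\gamma_\pm$ by
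$$
e^{-2\gamma_\pm\tau}\,\E\kappa^2=1+(E\mp\beta)\ell^2.
$$
It suffices to prove that $-2\gamma_+\le\nu_2^{\rm DG}\le-2\gamma_-$ for small $h$.

First, we reduce the problem to the boundary. For a prescribed inflow $y$, the outflow of \eqref{dgs} is $z_0+g*y$, where $z_0$ is due to the initial data and the kernel $g$ is described in Appendix \ref{appb}. Let $\mathcal X$ be the space of real $Y\in L^2(\Omega\times\R)$ such that $Y(t)$ depends only on the gain up to time $t$; here, $\Omega$ is the probability space of the gain. On $\mathcal X$, we define
$$
\cA Y=\kappa\,(g_\gamma*Y),\qquad\cA_1Y=\kappa\,\big((g_\gamma1_{[\theta+2r,\infty)})*Y\big),\qquad g_\gamma(t)=e^{-\gamma t}g(t).
$$
By Proposition \ref{pade}(iii), $\|\cA-\cA_1\|=o(\ell^2)$.

Next, we construct two quadratic Lyapunov functions. We fix $b\in(0,\Psi(0))$ so small that
\begin{equation}\label{smallb}
\beta\Psi+b(P-E-\beta)>0\quad\text{on }\R.
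\end{equation}
With $\check\Psi$ the inverse Fourier transform of $\Psi$ and $\delta_0$ the Dirac mass, we put
$$
f_\pm(ds)=\ell^{-1}\check\Psi(s/\ell)1_{|s|\le r}\,ds\pm b\,\delta_0(ds),\qquad Q_\pm(Y)=\E\iint Y(t)Y(t+s)\,dt\,f_\pm(ds).
$$
By Plancherel's theorem, $Q_\pm(Y)=\frac1{2\pi}\E\int\hat f_\pm|\widehat Y|^2d\omega$. For $|s|\le r$, assumption (A) shows that $\kappa(t)\kappa(t+s)$ is independent of the pair of convolutions in $\cA_1Y(t)$ and $\cA_1Y(t+s)$. Its mean is $\varrho(s)\E\kappa^2$, where $\varrho(s)=1-\frac12\sigma_2^2s^2+O(|s|^3)$. Uniformly in $v\in\R$, we have
$$
\hat f_\pm(v/\ell)=\Psi(v)\pm b+o(\ell^2),\qquad\widehat{\varrho f_\pm}(v/\ell)=\Psi(v)\pm b+\tfrac12\sigma_2^2\ell^2\Psi''(v)+o(\ell^2).
$$
The function $\Gamma(v)=e^{2\gamma\tau}|\hat g_\gamma(v/\ell)|^2$ is uniformly bounded by Proposition \ref{pade}(ii). Therefore,
\begin{gather*}
Q_\pm(\cA Y)-Q_\pm(Y)=\frac1{2\pi}\E\int m_\pm(\ell\omega)|\widehat Y|^2d\omega+o(\ell^2)\|Y\|^2,\\
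m_\pm=\big(1+(E\mp\beta)\ell^2\big)\,\Gamma\,\big(\Psi\pm b+\tfrac12\sigma_2^2\ell^2\Psi''\big)-(\Psi\pm b).
\end{gather*}
For a large $v_0$ and $|v|\ge v_0$, we have $b/2\le\pm(\Psi\pm b)\le2b$. Proposition \ref{pade}(ii) then gives $\pm m_\pm\le(C-cv_0^{2d+2})\ell^2\le-\ell^2$ for small $h$. For $|v|\le v_0$, Proposition \ref{pade}(i) and \eqref{ground} give
$$
\pm m_\pm=-\ell^2\big(\beta\Psi+b(P-E\pm\beta)+o(1)\big),
$$
which is at most $-c\ell^2$ by \eqref{smallb}. Altogether,
\begin{equation}\label{cone}
\pm\big(Q_\pm(\cA Y)-Q_\pm(Y)\big)\le-c\ell^2\|Y\|^2,\qquad Y\in\mathcal X.
\end{equation}

Let $\gamma=\gamma_+$. Then $Q_+^{1/2}$ is an equivalent norm on $\mathcal X$, in which $\cA$ is a strict contraction by \eqref{cone}. For any deterministic initial data, the weighted inflow $Y=e^{-\gamma t}y1_{t\ge0}$ is the unique solution of the Volterra equation $Y=e^{-\gamma t}\kappa z_01_{t\ge0}+\cA Y$. Its Neumann series converges, and so $Y\in\mathcal X$. The eigenvalues of \eqref{dgs} without feedback have real parts at most $-c/h<\gamma$; see Appendix \ref{appb}. It follows that $\E\int_0^\infty e^{-2\gamma t}\|U(t,\cdot)\|^2dt<\infty$. Summing over a basis of initial data gives $\nu_2^{\rm DG}\ge-2\gamma_+$.

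Finally, let $\gamma=\gamma_-$ and suppose that $\nu_2^{\rm DG}>-2\gamma$. We start from zero data and add $e^{\gamma t}Y_0(t)$ to the inflow, where $Y_0=1_{[0,r]}$. At time $r$, the state is bounded by a deterministic constant, and afterward there is no forcing. Hence $Y=e^{-\gamma t}y$ lies in $\mathcal X$, and $Y=Y_0+\cA Y$. Since $\cA_1Y$ vanishes for $t<\theta+2r$, it is $Q_-$-orthogonal to $Y_0$. Therefore,
$$
Q_-(Y)\ge Q_-(Y_0)+Q_-(\cA Y)-\ell^2\|Y\|,
$$
and \eqref{cone} gives $Q_-(Y_0)\le\ell^2(\|Y\|-c\|Y\|^2)\le C\ell^2$. This is impossible for small $h$, because $Q_-(Y_0)\to(\Psi(0)-b)r>0$.
\end{proof}

\begin{rmk}
For $d=0$, we have $e_0=1$ and $c_0=1/2$, and the leading error in \eqref{dgformula} is $\sigma_2\sqrt{\dx/2}$. This agrees with \eqref{formula} for $q=2$ and $D\to0$, although the two proofs are independent.
\end{rmk}

\section{Examples}\label{sec5}
In this section, we illustrate the theorems by evaluating their formulas. No simulations are involved.

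\paragraph{Example 1.} The upwind scheme can misjudge stability in both directions. By Remark \ref{scale}, we may rescale any gain satisfying (A) so that $\nu_2=-\frac12\sigma_2\sqrt{(1-D)\dx}$. For small $\dx$, the exact Lyapunov function $\E V$ then grows exponentially, while the discrete one decays exponentially. We may also rescale the gain so that $\nu_0=\frac c2\dx^{1/3}$, with $c$ from Theorem \ref{as}. Then almost every exact solution decays exponentially, while almost every numerical solution grows exponentially.

\paragraph{Example 2.} We linearize the Saint-Venant system at the depth $4$ and the velocity $5/2$, as in \cite{CHK}, and take the gravitational acceleration to be $10$. This gives \eqref{sys} with $\Lambda_{1,2}=5/2\pm\sqrt{40}$. At the CFL number $1$, we have $D_1=1$ and $D_2\approx0.433$. For a gain satisfying (A) with $\tau\approx0.375$, Theorem \ref{systhm} shows that the leading term of $\nu_2^{\dx}-\nu_2$ is approximately $0.371\,\sigma_2\sqrt{\dx}$.

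\paragraph{Example 3.} For a constant gain $\kappa\in(0,1)$, the eigenvalues $s$ of the DG method solve $\kappa R(-sh)^M=1$, with $R$ from Appendix \ref{appb}. They have negative real parts, and by \eqref{pexp} and \eqref{pbound} the largest real part is $\tau^{-1}\ln\kappa+O(\dx^{2d+1})$. Table \ref{tab} compares this order with that of Theorem \ref{dg}.
\begin{table}[ht!]
\centering
\begin{tabular}{|c|cccccc|}
\hline
Degree $d$&0&1&2&3&4&$d\to\infty$\\
\hline
Constant gain&1&3&5&7&9&$\infty$\\
Gain satisfying (A)&$1/2$&$1$&$5/4$&$7/5$&$3/2$&$2$\\
\hline
\end{tabular}
\caption{\sf Example 3: Orders of accuracy of the mean-square decay rate of the DG method.\label{tab}}
\end{table}

\section{Conclusion}\label{sec6}
We have studied linear advection with a smooth positive feedback gain that decorrelates within one travel time. With a CFL number less than one, the upwind scheme reproduces the moment decay rates with $q\ne1$ at order $1/2$ and the almost sure rate at order $1/3$. It appears too stable in mean square and not stable enough along individual realizations. DG methods of any fixed degree reproduce the mean-square rate at an order less than two. We have not identified the constant in the almost sure result, and the DG result is limited to the second moment and to continuous time. Fully coupled random feedback matrices, nonlinear equations, and schemes with limiters, such as the central-upwind scheme tested in \cite{CHK}, are left for future work.

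\appendix
\section{Proof of Proposition \ref{block}}\label{appa}
In this appendix, we first pass to the limit $\eps\to0$ with $L$ fixed and then estimate the limit. It suffices to treat an arbitrary sequence $\eps\to0$ with laws $\pi_\eps$ on $I$, and to bound the subsequential limits by constants that do not depend on the sequence. We may thus assume that $S_0/\ell$ converges in law to some $x$ with $|x|\le L^{-3}$.

By \eqref{adm}, the variables $(\eta-\bar\tau)/\sqrt\eps$ have variance tending to one and uniformly bounded exponential moments. Since $n\eps/\ell^2\to L$, Donsker's theorem shows that $t\mapsto S_{\lfloor nt/L\rfloor}/\ell$ converges in law to $x+B$. Here, $B$ is a standard Brownian motion on $[0,L]$ independent of $x$. The limiting events
$$
A=\{\max|B|\le L^2\},\qquad A^\circ=A\cap\{|x+B_L|\le L^{-3}\}
$$
have boundaries of probability zero. Let $W$ be a further independent Brownian motion, and put
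$$
\cH(f)=\sigma_q\int_0^Lf\,dW-\frac{a^2}2\int_0^Lf^2dt.
$$
In the limit, $\sE$ averages over $(x,B)$ and $\E$ over $W$. We claim that for $G=A$ and $G=A^\circ$,
\begin{equation}\label{limit}
\E Z_n^{\pi_\eps}(G)^q\to\E X(G)^q,\qquad X(G):=\sE\big[e^{\cH(x+B)};G\big].
\end{equation}

For small $\eps$, the paths in $A$ are regular, so that \eqref{tilt} applies. By \eqref{mom}, all moments of $e^H1_G$ are bounded uniformly in $\eps$. We take $N$ independent copies of the walk and, by the Skorokhod representation, let their rescalings converge uniformly to paths $f^1,\ldots,f^N$. Given the walks, consider the vector of the values $H^l$ for those copies that lie in $G$. Under $\tE$, it is a sum of $n$ independent vectors of size $O(\ell)$. By \eqref{taylor}, its means tend to $-\frac{a^2}2\int(f^l)^2$ and its covariances to $\sigma_q^2\int f^lf^{l'}$. Lindeberg's theorem shows that it converges in law to the vector of the $\cH(f^l)$.

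Hence $N^{-1}\sum_le^{H^l}1_G$ converges in law to its continuum counterpart. These two averages differ from $\sE[e^H;G]$ and $X(G)$, respectively, by $O(N^{-1/2})$ in $L^2$, uniformly in $\eps$. Thus $\sE[e^H;G]$ converges in law to $X(G)$, and the moment bounds give \eqref{limit}.

We now compute $X_0:=\sE e^{\cH(B)}$. We use the Karhunen--Lo\`eve expansion
$$
B=\sum_{k\ge1}\sqrt{\lambda_k}\,\zeta_k\varphi_k,\qquad\lambda_k=\frac{L^2}{\pi^2(k-\frac12)^2},\qquad w_k:=\int_0^L\varphi_k\,dW.
$$
The $\varphi_k$ form an orthonormal basis of $L^2(0,L)$, and all $\zeta_k$ and $w_k$ are independent standard Gaussian variables. Then $\cH(B)=\sum_k\big(\sigma_q\sqrt{\lambda_k}\zeta_kw_k-\frac12a^2\lambda_k\zeta_k^2\big)$, and integration over the $\zeta_k$ gives
$$
X_0=\prod_k(1+a^2\lambda_k)^{-1/2}\exp\frac{\sigma_q^2\lambda_kw_k^2}{2(1+a^2\lambda_k)}.
$$
Since $q\sigma_q^2=a^2$, integration over the $w_k$ and the product formula for $\cosh$ yield
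\begin{equation}\label{cosh}
\E X_0^q=\prod_k(1+a^2\lambda_k)^{(1-q)/2}=(\cosh aL)^{(1-q)/2},\qquad\text{so that}\quad ce^{\chi L}\le\E X_0^q\le Ce^{\chi L}.
\end{equation}

It remains to restore the starting point and the constraints. Let $\Q$ be the law of $(x,B,W)$ reweighted by $X_0^{q-1}e^{\cH(B)}/\E X_0^q$. Then
\begin{equation}\label{ratio}
\frac{\E X(G)^q}{\E X_0^q}=\E_\Q\Big(\E_\Q\big[e^{\cH(x+B)-\cH(B)}1_G\,\big|\,W\big]\Big)^q.
\end{equation}
Under $\Q$, the variable $x$ and the pairs $(w_k,\zeta_k)$ are independent. The pairs are centered Gaussian, with
$$
{\rm Var}\,w_k=1+a^2\lambda_k,\qquad{\rm Var}\,\zeta_k=\frac{1+\sigma_q^2\lambda_k}{1+a^2\lambda_k},
$$
and the last variance lies between $1$ and $1/q$. Thus $W_L$ and $B_L$ are centered Gaussian with ${\rm Var}\,W_L\le CL^3$ and $cL\le{\rm Var}\,B_L\le CL$. Moreover, adding an independent centered Gaussian process to $B$ produces a fixed multiple of Brownian motion. Anderson's inequality therefore gives $\Q(\max|B|>L^2)\le Ce^{-cL^3}$.

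On $A$, we have $|\cH(x+B)-\cH(B)|\le\sigma_qL^{-3}|W_L|+2a^2$. Hence the ratio \eqref{ratio} is at most $C$ for $G=A$. For $G=A^\circ$, we put $G'=A^\circ\cap\{|W_L|\le L^3\}$. For large $L$,
$$
\Q(G')\ge cL^{-7/2}-Ce^{-cL^3}\ge L^{-4},
$$
and the ratio is at least $c\,\E_\Q\,\Q(G'|W)^q\ge c\,\Q(G')^{\max(q,1)}\ge L^{-C}$. Together with \eqref{limit} and \eqref{cosh}, this proves Proposition \ref{block}. \hfill$\square$

\section{The Transfer Function of the DG Method}\label{appb}
In this appendix, we collect the properties of \eqref{dgs} used in the proof of Theorem \ref{dg}, whose notation we keep. One step of length $k$ of the DG method for $u'=\lambda u$ multiplies the nodal value by $R(\lambda k)$, where $R$ is the Pad\'e approximant of $e^z$ with numerator degree $d$ and denominator degree $d+1$; see \cite{LR}. Applying this to the Laplace transform of \eqref{dgs} in time, we find that the kernel $g$ has the Laplace transform $R(-sh)^M$ and is supported in $[0,\infty)$.

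The following facts are classical; see \cite[\S\S IV.3--IV.4]{HW}. The function $R$ has $d+1$ poles, all with positive real parts. It satisfies $R(\infty)=0$, $|R(iy)|<1$ for real $y\ne0$, and
\begin{equation}\label{pexp}
\ln R(z)=z+(-1)^dc_dz^{2d+2}+O(|z|^{2d+3}),\qquad z\to0.
\end{equation}
Without feedback, the matrix of \eqref{dgs} is block triangular with identical diagonal blocks of size $d+1$. Its eigenvalues are therefore the poles of $R(-sh)$, and their real parts are at most $-c/h$. We also have
\begin{equation}\label{pbound}
\ln|R(x+iy)|\le x+C|x|^{2d+2}-c\min(|y|,1)^{2d+2},\qquad|x|\le c,\quad y\in\R.
\end{equation}
For small $|y|$, this follows from \eqref{pexp} and Young's inequality. For the other $y$, it follows by continuity from $|R(iy)|<1$ and $R(\infty)=0$.

\begin{prop}\label{pade}
Let $\gamma$ stay bounded as $h\to0$. Then:
\begin{itemize}
\item[(i)] $\ln\Gamma(v)=-\ell^2(P(v)+o(1))$ locally uniformly in $v$;
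\item[(ii)] for each $v_0\ge0$, $\ln\Gamma(v)\le-\ell^2(cv_0^{2d+2}-o(1))$ uniformly in $|v|\ge v_0$, with $c$ independent of $v_0$;
\item[(iii)] $\int_0^{\theta+2r}|g_\gamma|\,dt=O(h^N)$ for every $N$.
\end{itemize}
\end{prop}
\begin{proof}
We have $\ln\Gamma(v)=2M(\ln|R(z)|-{\rm Re}\,z)$ with $z=-(h/\ell)(iv+\gamma\ell)$. Since $h/\ell\to0$ and $M(h/\ell)^{2d+2}=\tau\ell^2$, (i) follows from \eqref{pexp} and (ii) from \eqref{pbound}.

For (iii), we take $\lambda=h^{-1/2}$. By \eqref{pbound}, $|R(-(\lambda+i\omega)h)|^{M-1}\le Ce^{-\lambda\tau}$ for all $\omega$. Also, $\int|R(-(\lambda+i\omega)h)|^2d\omega\le C/h$. Plancherel's theorem gives $\|e^{-\lambda t}g\|_{L^2}\le Ch^{-1/2}e^{-\lambda\tau}$. Since $\tau-(\theta+2r)=3r$, the integral in (iii) is at most $Ch^{-1/2}e^{-3r/\sqrt h}$.
\end{proof}

\end{document}
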